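# The best instance-independent multipliers in greedy algorithms for the generalized assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romeijn and Romero Morales proved that a greedy algorithm for the random Generalized Assignment Problem, with $n$ jobs and a fixed number of machines, has additive error $o(n)$ for a vector $\lambda^*$ of multipliers that does not depend on the instance. We study how far this can be improved. Under their hypotheses alone, $\lambda^*$ admits no better rate. Suppose that the job data have a continuous positive density on a box, that $\lambda^*\ne0$, and that strict complementarity holds. If some machine has spare capacity, then $\lambda^*$ has expected error of order $\sqrt n$. In contrast, the least expected error of multipliers chosen from the distribution and $n$ alone is $(\kappa+o(1))\ln n$. The constant $\kappa>0$ is the smallest value of finitely many explicit convex quadratic programs, and the best almost sure order is $\ln\ln n$. If no machine has spare capacity, the best order in probability is $\sqrt n$.

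*Keywords*: Generalized Assignment Problem; Greedy heuristic; Lower bound; Rate of convergence

## 1. Introduction

An instance of the *Generalized Assignment Problem* (GAP) has $m$ machines and $n$ jobs. Placing job $j$ on machine $i$ costs $c_{ij}$ and consumes $a_{ij}$ units of the capacity $b_i$. One seeks
$$
\min\Big\{\sum_{i,j}c_{ij}x_{ij}:\ \sum_j a_{ij}x_{ij}\le b_i\ \ \forall i,\quad \sum_i x_{ij}=1\ \ \forall j,\quad x_{ij}\in\{0,1\}\Big\}.
$$

The problem goes back to Ross and Soland [13]. Random instances with fixed $m$ were studied by Dyer and Frieze [4], who bounded the integrality gap in their model by $O(\ln^2n/n)$, and by Romeijn and Piersma [11].

Building on Martello and Toth [9] and on Rinnooy Kan, Stougie and Vercellis [10], Romeijn and Romero Morales [12] associated a greedy algorithm with each $\lambda\in\mathbb R^m_+$. It uses the weights
$$f_\lambda(i,j)=c_{ij}+\lambda_ia_{ij}$$
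and gives priority to the job whose two best weights are furthest apart. They assume that some capacity is left over in the limit. Their analysis gives a bounded error when $\lambda$ is obtained by solving the LP-relaxation of the instance. Their final theorem dispenses with that linear program: one vector $\lambda^*$, computed from the distribution, has error $o(n)$. To our knowledge, no rate and no lower bound have been given for multipliers that are fixed before the instance is seen.

This paper provides both. Under the hypotheses of [12], the error of $\lambda^*$ can exceed any prescribed $o(n)$ bound infinitely often with probability at least $1/3$ (Proposition 4.6). Our other results assume a continuous positive density on a box, $\lambda^*\neq0$, and strict complementarity (Assumption 2.1). If some machine has spare capacity, we prove the following.

- The expected error of $\lambda^*$ is $\Theta(\sqrt n)$, and that of any other fixed vector is $\Theta(n)$ (Theorem 4.5).
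- If the multipliers may depend on $n$, the least expected error is $(\kappa+o(1))\ln n$, with $\kappa$ given by (3) below (Theorem 4.2). This is our main result.
- A logarithmic error requires different multipliers for statistically identical machines whose capacities bind (Corollary 4.3).
- The best almost sure order of the error is $\ln\ln n$ (Theorem 4.4).

If no machine has spare capacity, the best order in probability is $\sqrt n$ (Theorem 4.7).

The gain comes from the order in which the algorithm takes the jobs. Unused capacity is expensive. Excess demand is cheap, because the jobs turned away are nearly indifferent between two machines. It therefore pays to bias the multipliers so that the scarce machines fill up. They must, however, fill at well separated times, or else a job may lose both of its good machines at once. The lower bound shows that every choice with logarithmic error enforces one particular filling order.

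The closest rates that we know come from online allocation. Static bid prices lose $O(\sqrt n)$ (Talluri and van Ryzin [14]). Logarithmic or nearly logarithmic losses are obtained by repeatedly updating thresholds or prices (Lueker [8], Li and Ye [7], Bray [2]). Here the jobs may be sorted, but the multipliers are never updated. Shifting a static threshold by a relative amount of order $\sqrt{\ln n/n}$ is a familiar way to avoid exhausting a capacity (see, e.g., [6]). We use a shift of that size to make sure that capacities are exhausted. The accounting by reduced costs in (1) is standard.

Section 2 describes the model and defines $\kappa$. Section 3 analyzes the algorithm on instances whose empirical distribution is close to the true one. Section 4 derives the probabilistic results, and Section 5 summarizes them. Two technical proofs are deferred to the appendix.

## 2. The model and its Lagrangian relaxation

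### 2.1. Assumptions

Fix $m\ge2$. The job data $(C_j,A_j)$, $j=1,2,\dots$, are i.i.d. with a density $p$ that vanishes outside
$$B=[\underline C,\bar C]^m\times[\underline A,\bar A]^m,\qquad 0\le\underline C<\bar C,\quad 0\le \underline A<\bar A .$$
The instance of size $n$ consists of the first $n$ jobs and capacities $b_i=\beta_in$, where $\beta_i>0$. The *best machine* of a job under $\lambda$ is the one of least weight. Its *gap* is the difference between its two smallest weights. Put
$$L(\lambda)=E\min_i f_\lambda(i,1)-\lambda^\top\beta,\qquad D_i(\lambda)=E\big[A_{i1}\mathbf 1\{i\text{ is best for job 1 under }\lambda\}\big].$$
Since ties have probability zero, the concave function $L$ is differentiable with gradient $D-\beta$.

**Assumption 2.1.**

(i) The density $p$ is continuous and strictly positive on $B$.

(ii) $L$ has a maximizer $\lambda^*\ne0$ on $\mathbb R^m_+$, and $D_i(\lambda^*)<\beta_i$ whenever $\lambda_i^*=0$.

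This assumption is in force everywhere except in Proposition 4.6. The existence of a maximizer follows, for instance, from the excess capacity condition [12, Assumption 4.1].

Number the machines so that $\lambda_i^*>0$ exactly for $i\le r$. These machines are *tight* and satisfy $D_i(\lambda^*)=\beta_i$. The others are *slack*. Assumption 4.4 of [12] asks that $\max\{L(\lambda):\lambda\ge x\mathbf 1\}$ have a negative right derivative at $x=0$. This fails if $r=m$. It holds if $r<m$, since concavity gives $L(\lambda)\le L(\lambda^*)-(\beta_m-D_m(\lambda^*))\lambda_m$.

The *reduced cost* of job $j$ on machine $i$ is $f_{\lambda^*}(i,j)-\min_kf_{\lambda^*}(k,j)$. With $\Lambda_n=\sum_j\min_if_{\lambda^*}(i,j)-\lambda^{*\top}b$, every feasible assignment satisfies
$$
\text{cost}-\Lambda_n=\sum_j(\text{reduced cost of } j)+\sum_{i\le r}\lambda_i^*\,(\text{unused capacity of } i).\tag{1}
$$

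We will use the fact that *all $m$ weights under $\lambda^*$ coincide at some interior point of $B$*. Indeed, the weight of machine $i$ ranges over $[\underline C+\lambda_i^*\underline A,\ \bar C+\lambda_i^*\bar A]$. Its left endpoint lies strictly below all $m$ right endpoints. This is clear for slack $i$, and follows from $D_i(\lambda^*)>0$ for tight $i$. So the interiors of these intervals have a common point.

Throughout, $K$ denotes a positive constant that may change from line to line, and $n$ is sufficiently large.

### 2.2. Regular instances

Let $\mathcal P$ consist of all Boolean combinations of at most $10m^2$ open or closed half-spaces in $\mathbb R^{2m}$. Let $N(P)$ count the jobs with data in $P$. The family $\mathcal P$ has finite Vapnik–Chervonenkis dimension. By the relative deviation inequalities for such families [1, Theorem 5.1], there is a $K_0$ such that, with probability at least $1-n^{-2}$,
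$$
|N(P)-n\Pr(P)|\le K_0\big(\sqrt{n\Pr(P)\ln n}+\ln n\big)\quad\text{for all }P\in\mathcal P.\tag{2}
$$
We call an instance *regular* if (2) holds.

For $i\le r$, let $Y_i+b_i$ be the load of machine $i$ when every job goes to its best machine under $\lambda^*$. Then $Y\in\mathbb R^r$ is a sum of $n$ bounded, centered, i.i.d. vectors. Their covariance matrix $\Sigma$ is nonsingular, because $A_{i1}$ is not constant on the event that $i$ is best.

**Lemma 2.2.** *The following hold on regular instances.*

(i) *$|Y|=O(\sqrt{n\ln n})$ and $\Lambda_n=nL(\lambda^*)+o(n)$. The jobs whose best machine under $\lambda^*$ is $i$ require $nD_i(\lambda^*)+o(n)$ on it.*

(ii) *For all $\lambda\ge0$ and $x,\eta>0$, at most $K(nx+\ln n)$ jobs have gap at most $x$. At most $K(nx\eta+\ln n)$ of these have a requirement at most $\underline A+\eta$, or have their three smallest weights within $\eta$ of each other.*

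**Proof.** For (i), integrate (2) over the level sets of the summands. In (ii), the two sets belong to $\mathcal P$. Since $p$ is bounded, integrating first over the costs shows that their probabilities are $O(x)$ and $O(x\eta)$, uniformly in $\lambda$. □

### 2.3. The constant $\kappa$

For $i\ne k$, define a measure on requirement vectors by
$$
\mu_{ik}(da)=\Big(\int p(c,a)\,\mathbf 1\{c_i+\lambda_i^*a_i<c_l+\lambda_l^*a_l\ \ \forall l\ne i,k\}\prod_{l\ne k}dc_l\Big)\,da,
$$
where $c_k=c_i+\lambda_i^*a_i-\lambda_k^*a_k$ in the integrand. It describes the jobs for which $i$ and $k$ tie for first place. We have $\mu_{ik}=\mu_{ki}$. The interior tie point shows that $\mu_{ik}$ has positive density on an open set.

Put $w_{ik}=\int a_i\,d\mu_{ik}>0$, and define the $r\times m$ matrix $H$ by
$$(Hu)_i=\sum_{k\ne i}\int a_i(u_ia_i-u_ka_k)\,d\mu_{ik},\qquad i\le r.$$
Up to sign, these are rows of the Hessian computed in [12, Lemma A.2]. The leading $r\times r$ block of $H$ is positive definite, since its quadratic form is $\sum_{i<k}\int(u_ia_i-u_ka_k)^2d\mu_{ik}$ with $u_i=0$ for $i>r$.

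For the rest of this section let $r<m$. An *order* is a permutation $\pi$ of the machines that fixes $r+1,\dots,m$. Write $i\prec k$ if $i$ precedes $k$ in $\pi(1),\dots,\pi(m)$. Extend every $t\in\mathbb R^r$ by $t_i=0$ for $i>r$, and define
$$
(W_\pi t)_k=t_k\sum_{l\succ k}w_{kl}-\sum_{i\prec k}w_{ki}t_i\quad(k\le r),
$$
$$
Q_\pi(u,t)=\frac12\sum_{i\prec k}\int(t_i-u_ia_i+u_ka_k)^2\,d\mu_{ik}.
$$
The matrix $W_\pi$ is triangular with respect to $\pi$ and has a positive diagonal. The form $Q_\pi$ is positive definite on $\mathbb R^m\times\mathbb R^r$. Let
$$
\mathcal K_\pi=\{W_\pi t:\ t_{\pi(1)}\ge\dots\ge t_{\pi(r)}\ge0\},\qquad \mathcal E=\{\xi\in\mathbb R^r:\ \xi^\top\Sigma^{-1}\xi<1\}.
$$
Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb R^r$, let $e_{r+1}=0$, and put
$$\gamma_{\pi k}=\big|\Sigma^{1/2}W_\pi^{-\top}(e_{\pi(k)}-e_{\pi(k+1)})\big|>0,\qquad k\le r.$$
We define
$$
\kappa=\min_\pi\ \min\big\{Q_\pi(u,t):\ Hu=W_\pi t,\ \ u_i\le0\ (i>r),\ \ t_{\pi(k)}-t_{\pi(k+1)}\ge\gamma_{\pi k}\ (k\le r)\big\}.\tag{3}
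$$
The last group of constraints says exactly that $W_\pi t+\mathcal E\subset\mathcal K_\pi$. Each inner program is feasible, because the leading block of $H$ is invertible. Its minimum is attained and is positive.

**Example.** Let $m=2$, let all data be independent and uniform on $[0,1]$, and take $\beta_1=1/24$ and $\beta_2>5/12$. Then $\lambda^*=(1,0)$, $\mu_{12}(da)=(1-a_1)\,da$, $w_{12}=1/6$ and $\Sigma=43/2880$. The constraints in (3) are $u_1-u_2=2t_1$, $u_2\le0$ and $t_1\ge\sqrt{43/80}$. Under them $Q=(u_1^2+u_2^2)/48$. Hence $\kappa=43/1920$, attained at $u_1=-u_2=\sqrt{43/80}$.

The next identity will be used twice. Let $\pi$ be the identity, $y=W_\pi t$ and $0\le k<l\le r$. The strictly decreasing function
$$\Phi_{kl}(z)=y_l+\sum_{i\le k}w_{li}t_i-z\sum_{i>k,\ i\ne l}w_{li}$$
satisfies
$$\Phi_{kl}(t_l)=-\sum_{k<i<l}w_{li}(t_i+t_l).\tag{4}$$

**Lemma 2.3.** *An interior point of one cone $\mathcal K_\pi$ belongs to no other. An open convex set that is covered by the cones lies in one of them.*

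**Proof.** Let $y=W_\pi t=W_{\pi'}t'$ belong to the cones of two different orders. We may take $\pi$ to be the identity. Suppose the orders agree in their first $k$ positions and $\pi'(k+1)=l>k+1$.

Triangularity gives $t_i=t_i'$ for $i\le k$, and hence $\Phi_{kl}(t'_l)=0$. By (4), $t_l'\le t_l\le t_{k+1}$, and the first inequality is strict if $t_{k+1}>0$. Exchanging the two orders gives $t_{k+1}\le t'_l$. Thus $t_{k+1}=t_l=0$, which proves the first claim.

It also shows that the pairwise intersections of the cones lie in finitely many subspaces of codimension two. Removing these from an open convex set leaves a connected dense subset. The cones partition this subset into finitely many relatively closed parts, so one cone contains all of it, and hence its closure. □

## 3. The greedy algorithms on regular instances

### 3.1. The class of algorithms

We write the modified greedy algorithm of [12] in terms of residual capacities $b_i'$ and *recorded* capacities $\tilde b_i$.

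**Greedy algorithm with multipliers $\lambda$**

*Step* 0: Put $b'_i=b_i$ and $\tilde b_i=\infty$ for all $i$.

*Step* 1: The *list* of an unassigned job $j$ is $\{i:a_{ij}\le\tilde b_i\}$. Fail if some list is empty. A job *prefers* the listed machine of least weight. Its *desirability* is the difference between its two smallest listed weights, or $\infty$ if only one machine is listed.

*Step* 2: Select a job of largest desirability, breaking ties by index. If it fits on its preferred machine, assign it there and update $b'$. Otherwise put $\tilde b=b'$.

*Step* 3: Return to Step 1 if some job is unassigned.

The original scheme of Martello and Toth [9] keeps $\tilde b=b'$ at all times. All our statements and proofs apply to both versions. In both, $\tilde b\ge b'$ and $\tilde b$ never increases.

Let $Z_n(\lambda)$ be the cost of the output and $Z_n$ the optimal value. A failure, or an infeasible instance, is given the value $n\bar C$. Put
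$$R_n(\lambda)=Z_n(\lambda)-\Lambda_n,\qquad R_n^{\rm opt}=Z_n-\Lambda_n,\qquad \mathrm{Err}_n(\lambda)=Z_n(\lambda)-Z_n .$$
All three are always $O(n)$ in absolute value. The number $L(\lambda^*)$ is the expected cost of a job on its best machine, so it is less than $\bar C$. On regular instances a failure therefore gives $R_n(\lambda)\ge n/K$, and $0\le R_n^{\rm opt}\le R_n(\lambda)$.

Machine $i$ is *open* while $b_i'\ge\bar A$, and *closed* afterwards. An open machine is on every list. A closed machine receives less than $\bar A$ of further load.

A *moment* is the start of a pass through Steps 1–3, or the end of a successful run. The *level* at a moment is the largest current desirability, and is $0$ at the end. The level need not be monotone. Let $\tau_i$ be the lowest level up to and including the pass that closes machine $i$, with $\tau_i=0$ if $i$ never closes. Until the first closing, the jobs are taken by decreasing gap and go to their best machines.

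**Lemma 3.1.** *On a regular instance, let $\lambda\ge0$ and $d=\min\{1,|\lambda-\lambda^*|+\max_i\tau_i\}$. If $d\ge n^{-1/2}$, then $R_n(\lambda)\ge nd^2/K$.*

**Proof.** See the appendix. □

### 3.2. Multipliers close to $\lambda^*$

A *scaled sequence* is a sequence of regular instances of sizes $n\to\infty$, with numbers $\delta\in[n^{-1/2},n^{-1/3}]$ and multipliers $\lambda=\lambda^*-\delta u_n\ge0$, such that
$$u_n\to u,\qquad \xi_n:=\frac{Y}{n\delta}\to\xi .$$
We then write $y=\xi+Hu$. The statements about such sequences are deterministic. By passing to subsequences, their estimates hold uniformly over compact sets of pairs $(u,\xi)$ that satisfy their hypotheses.

Fix $M>1+2\bar A\sup_n|u_n|$. A job is *critical* if its gap under $\lambda$ is at most $M\delta$. It has *type* $\{i,k\}$ if
$$g_{ik}:=\frac{f_\lambda(k,j)-f_\lambda(i,j)}{\delta}\in[-M,M]$$
and each of its other weights exceeds both of these weights by more than $M\delta$.

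A noncritical job has the same best machine under $\lambda$ and $\lambda^*$. For a job of type $\{i,k\}$, the best machine under $\lambda^*$ is $i$ or $k$, and
$$f_{\lambda^*}(k,j)-f_{\lambda^*}(i,j)=\delta\,\big(g_{ik}-u_ia_{ij}+u_ka_{kj}+o(1)\big).\tag{5}$$

**Lemma 3.2.** *The following hold in a scaled sequence.*

(i) *There are $O(n\delta)$ critical jobs. Only $o(n\delta)$ of them have no type or are assigned to a machine that is already closed.*

(ii) *The counting measure of the points $(g_{ik},a_j)$ over the jobs of type $\{i,k\}$, divided by $n\delta$, converges weakly to $dg\otimes\mu_{ik}$, with $g\in[-M,M]$.*

(iii) *Let $k\le r$ and $z_l\in[-M,M]$ for $l\ne k$. Take the noncritical jobs with best machine $k$ and, for each $l$, the jobs of type $\{k,l\}$ with $g_{kl}>z_l+o(1)$. Their total requirement on $k$ is*
$$b_k+n\delta\Big(y_k-\sum_{l\ne k}w_{kl}z_l+o(1)\Big).\tag{6}$$

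**Proof.** For (i) we use Lemma 2.2(ii). A critical job without a type has its three smallest weights within $2M\delta$. For each $\eta>0$, a closed machine accepts at most $\bar A/\eta$ jobs of requirement above $\eta$. It therefore accepts at most $\bar A/\eta+K(\eta n\delta+\ln n)$ critical jobs, and $\eta$ is arbitrary.

For (ii), fix an interval $I\subset[-M,M]$ and a box $V$, and substitute $c_k=c_i+\lambda_ia_i-\lambda_ka_k+\delta g$. By dominated convergence, a job has type $\{i,k\}$ with $(g_{ik},a)\in I\times V$ with probability $\delta(|I|\mu_{ik}(V)+o(1))$. The error in (2) is $o(n\delta)$.

For (iii), compare with the jobs whose best machine under $\lambda^*$ is $k$. They require $b_k+n\delta(\xi_k+o(1))$. By (5), they correspond to the thresholds $u_ka_k-u_la_l+o(1)$. By (i) and (ii), moving these thresholds to $z_l$ adds
$$n\delta\sum_{l\ne k}\int a_k(u_ka_k-u_la_l-z_l)\,d\mu_{kl}+o(n\delta).\qquad\square$$

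The following properties of a job of type $\{i,k\}$ follow from the definitions.

(P1) While $i$ and $k$ are both listed, its desirability is $\delta|g_{ik}|$. It prefers $i$ if $g_{ik}>0$ and $k$ if $g_{ik}<0$.

(P2) If exactly one of $i,k$ is listed, it prefers that machine, with desirability above $M\delta$.

(P3) Suppose that $k$ is open as long as $i$ is. If $\delta g_{ik}>\tau_i$, the job goes to $i$. If $\delta g_{ik}<\tau_i$, it can go to $i$ only after $i$ has closed.

Here (P3) is a consequence of (P1) and the definition of $\tau_i$. We call the job *diverted* if it is assigned to neither $i$ nor $k$. This cannot happen while $i$ or $k$ is open.

The *$(\pi,t)$-rule* sends a job of type $\{i,k\}$ with $i\prec k$ to $i$ if $g_{ik}>t_i$, and to $k$ otherwise. In the *closing order* of a run, machines that never close come last, arranged by index.

**Lemma 3.3.** *Let $r<m$, and let $M$ be large enough in terms of bounds on $u_n$ and $\xi_n$. The following hold in a scaled sequence.*

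(i) *All noncritical jobs go to their best machines before any machine closes, and $\tau_i\le(M-1)\delta$ for all $i$. No slack machine closes, the run succeeds, and $R_n(\lambda)=O(n\delta)$.*

(ii) *Suppose that the closing order is $\pi$, that $\tau_i/\delta\to t_i$, and that $o(n\delta)$ jobs are diverted. Then all but $o(n\delta)$ critical jobs obey the $(\pi,t)$-rule. Those that obey it have total reduced cost $n\delta^2(Q_\pi(u,t)+o(1))$. The unused capacity of a tight machine $k$ is $n\delta((W_\pi t-y)_k+o(1))$.*

**Proof.** Choose $M$ with $(M-1)\sum_lw_{kl}>y_k$ for all $k\le r$. By (6), the jobs with gap above $(M-1)\delta$ close no tight machine. By Lemma 2.2(i), a slack machine stays open even if it also receives every critical job. So no list becomes empty, and both sums in (1) are $O(n\delta)$. This proves (i).

The first claim in (ii) follows from (P3) and Lemma 3.2. By (5), up to a negligible error, a job that obeys the rule has nonzero reduced cost exactly when $g_{ik}$ lies between $t_i$ and $u_ia_i-u_ka_k$. That cost is $\delta|g_{ik}-u_ia_i+u_ka_k|+o(\delta)$. Integration against $dg\otimes\mu_{ik}$ gives $Q_\pi$. The last claim is (6), with $z_l=t_k$ for $l\succ k$ and $z_l=-t_l$ for $l\prec k$. □

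From now on $M$ is chosen as in Lemma 3.3 whenever $r<m$.

### 3.3. A necessary condition for a small error

**Proposition 3.4.** *Let $r<m$, and suppose that $R_n(\lambda)=o(n\delta)$ in a scaled sequence. Then $y\in\mathcal K_\pi$ for some order $\pi$ and, along a subsequence,*
$$R_n(\lambda)\ge n\delta^2\big(Q_\pi(u,W_\pi^{-1}y)-o(1)\big).$$

**Proof.** Pass to a subsequence with a constant closing order $\pi$ and with $\tau_i/\delta\to t_i$. The definition of $\tau_i$ gives $t_{\pi(1)}\ge\dots\ge t_{\pi(r)}\ge0$.

Fix $\eta>0$. A diverted job has reduced cost at least $\eta/2$, unless its three smallest weights lie within $\eta$. By (1) and Lemma 2.2(ii), at most $2R_n(\lambda)/\eta+K(\eta n\delta+\ln n)$ jobs are diverted. As $\eta$ is arbitrary, their number is $o(n\delta)$.

By (1), the unused capacities of the tight machines are also $o(n\delta)$. Lemma 3.3(ii) now gives $y=W_\pi t$ and the stated bound. □

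We record a consequence. Fix sequences $\delta$ and $u_n\to u$, and a point $\xi$ such that $\xi+Hu$ lies in no cone. Then there is an $\eta>0$ such that, for large $n$,
$$R_n(\lambda)\ge\eta\, n\delta\quad\text{on every regular instance with }|\xi_n-\xi|<\eta.\tag{7}$$
Otherwise a diagonal choice of instances would contradict Proposition 3.4.

### 3.4. A sufficient condition

The converse needs one more ingredient. A closed machine can stay on the lists of jobs with very small requirements. These jobs keep a low priority and may be diverted later, each at a cost of order one. The counting bound (2) is too coarse to make them negligible on the scale $\ln n$.

Let $r<m$. For tight $i$ we have $\underline C+\lambda_i^*\underline A<\bar C$, by the argument at the end of Section 2.1. Fix $\eta_0\in(0,\bar A-\underline A]$ with $\underline C+\lambda_i^*(\underline A+\eta_0)<\bar C$ for all $i\le r$. Put $\eta_\ell=2^{-\ell}\eta_0$ and $K_1=\lceil4\bar A/\eta_0\rceil\ge4$.

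Fix $\varepsilon>0$. A *grid interval* is an interval $I=[\nu\varepsilon,(\nu+1)\varepsilon)\subset(0,M]$ with integer $\nu$. Given $q\ge1$, place consecutive intervals $I_1,\dots,I_q$ in $I$, from the top downwards. They are closed on the left and open on the right, and have lengths
$$|I_\ell|=\tfrac\varepsilon4\,2^{(\ell-q)/2}.$$
These lengths sum to less than $\varepsilon$. A critical job is *small* if $a_{ij}<\underline A+\eta_q$ for some $i\le r$.

For $\omega\ge1$, an instance is *$\omega$-good* if there is a $q$ with the following two properties.

- At most $\omega$ jobs are small.
- For each $i\le r$, each grid interval $I$ and each $\ell\le q$, at least $K_1$ jobs of type $\{i,m\}$ have $g_{im}\in I_\ell$ and $a_{ij}-\underline A\in(\eta_\ell/2,\eta_\ell]$. We call these jobs *fillers*.

**Lemma 3.5.** *Let $r<m$. Let $\delta\in[n^{-1/2},n^{-1/3}]$ and $\lambda=\lambda^*+O(\delta)$ be deterministic, and let $1\le\omega\le n\delta$. With probability at least $1-Ke^{-\omega/K}$, all instances of sizes $n,\dots,2n$ are $\omega$-good for this $\lambda$ and $\delta$.*

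**Proof.** See the appendix. □

**Proposition 3.6.** *Let $r<m$, and consider a scaled sequence of $\omega$-good instances with $\omega=o(n\delta)$. Suppose that $y=W_\pi t$, where $t_{\pi(k)}-t_{\pi(k+1)}\ge3\varepsilon$ for all $k\le r$. Then*
$$R_n(\lambda)\le n\delta^2\big(Q_\pi(u,t)+o(1)\big)+O(\omega).$$

**Proof.** We may take $\pi$ to be the identity. We prove the following for $k=0,\dots,r$.

$(\mathrm A_k)$ Machines $1,\dots,k$ are the first to close, in this order, and $\tau_i/\delta\to t_i$ for $i\le k$.

$(\mathrm B_k)$ There is a moment $\sigma_k$, of level at most $M\delta$, at which exactly machines $1,\dots,k$ are closed and $\tilde b_i<\underline A+\eta_q$ for all $i\le k$.

At $\sigma_k$, every unassigned job that is not small has the list $\{k+1,\dots,m\}$. By (P2), statement $(\mathrm B_k)$ therefore implies:

$(*)$ Every job of type $\{k,l\}$ with $l>k$ that is not small has been assigned before $\sigma_k$, and is not diverted.

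Statement $(\mathrm A_0)$ is empty. For $(\mathrm B_0)$, take the first moment of level at most $M\delta$. Now assume $(\mathrm A_k)$, and $(\mathrm B_i)$ for all $i<k$.

*The next machine does not close early.* Let $k<r$. Let $l$ be the next machine to close, or put $l=k+1$ if there is none. Along a subsequence, $l$ is constant, the same case occurs throughout, and $\tau_l/\delta\to z$. We claim that
$$z\le t_l\le t_{k+1}.\tag{8}$$
If no further machine closes, then $z=0$. Otherwise, consider the run up to and including the pass that closes $l$. Only small jobs have been diverted. For types within $\{1,\dots,k\}$ this is $(*)$, and every other type contains an open machine.

By (P3), apart from $o(n\delta)$ jobs, machine $l$ then holds only:

- noncritical jobs for which it is best;
- jobs of type $\{i,l\}$ with $i\le k$ and $\delta g_{li}\ge-\tau_i$;
- jobs of type $\{i,l\}$ with $i>k$ and $\delta g_{li}\ge\tau_l$.

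Its load exceeds $b_l-\bar A$, so (6) gives $\Phi_{kl}(z)\ge0$. By (4), $\Phi_{kl}(t_l)\le0$, and (8) follows.

*Proof of $(\mathrm B_k)$ for $k\ge1$.* Choose a grid interval $I$ whose closure lies in $(t_{k+1},t_k)$. Let $\theta_0$ be the first moment of level below $\delta\sup I$. For $1\le\ell\le q$, let $\theta_\ell$ be the first moment of level below $\delta\inf I_\ell$. At all these moments exactly machines $1,\dots,k$ are closed. This follows from $(\mathrm A_k)$ together with (8) or, if $k=r$, with Lemma 3.3(i).

We show by induction on $\ell\ge1$ that $\tilde b_k<\underline A+\eta_\ell$ at $\theta_\ell$. Suppose not. Then the fillers for $(k,I,\ell)$ have both $k$ and $m$ on their lists up to $\theta_\ell$. By (P1), none of them is selected before $\theta_{\ell-1}$, and all are assigned to $k$ before $\theta_\ell$. They require more than $K_1(\underline A+\eta_\ell/2)$ in total. This is at least $\bar A$ if $\ell=1$, and at least $\underline A+\eta_{\ell-1}$ if $\ell>1$. In either case it exceeds the residual capacity of $k$ at $\theta_{\ell-1}$, a contradiction. So $\sigma_k=\theta_q$ satisfies $(\mathrm B_k)$.

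*Proof of $(\mathrm A_{k+1})$ for $k<r$.* Consider the load of machine $k+1$ when $l$ closes, or at the end of the run if no further machine closes. It includes the noncritical jobs for which $k+1$ is best. For $i\le k$, it includes all but $o(n\delta)$ of the jobs of type $\{i,k+1\}$ with $\delta g_{i,k+1}<\tau_i$, by $(*)$, (P3) and Lemma 3.2(i). For $i>k+1$, it includes the jobs of type $\{k+1,i\}$ with $\delta g_{k+1,i}>\tau_l$, by (P1).

The load is at most $b_{k+1}$, so (6) and (4) give
$$\Phi_{k,k+1}(z)\le0=\Phi_{k,k+1}(t_{k+1}).$$
Thus $z\ge t_{k+1}>0$, and a further machine does close. By (8), $l=k+1$ and $z=t_{k+1}$. The argument applies within every subsequence, so $(\mathrm A_{k+1})$ holds. This completes the induction.

*The cost.* By $(*)$, and since slack machines stay open, only small jobs are diverted. Hence Lemma 3.3(ii) applies. All tight machines close, so their unused capacities contribute $O(1)$ to (1). The small jobs contribute $O(\omega)$.

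It remains to show that each of the other $o(n\delta)$ critical jobs that do not obey the rule has reduced cost $O(\delta)$. For such a job put $\phi_k=\min_{l>k}f_\lambda(l,j)$. If it is unassigned at $\sigma_k$ and $k<r$, then $\phi_{k+1}-\phi_k$ is at most its desirability, hence at most $M\delta$.

Let $k$ be the largest index for which it is unassigned at $\sigma_k$, and let $k'=\min\{k+1,r\}$. All machines after $k'$ are open when it is assigned. Its weight is therefore at most $\phi_{k'}\le\phi_0+rM\delta$. Since $\lambda-\lambda^*=O(\delta)$, its reduced cost is $O(\delta)$. □

## 4. Probabilistic analysis

### 4.1. The best instance-independent multipliers

In this subsection $r<m$, and $(\pi,u^\circ,t^\circ)$ attains the minimum in (3). Let $0<\alpha'<\alpha$, let $\delta$ be deterministic, and take $\lambda=\lambda^*-\alpha\delta u^\circ$. This vector is nonnegative for large $n$.

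If $\xi_n\in\alpha'\mathcal E$, the successive differences of $\alpha t^\circ+W_\pi^{-1}\xi_n$ along $\pi$ are at least $3\varepsilon:=(\alpha-\alpha')\min_k\gamma_{\pi k}$. On regular $\omega$-good instances with $\xi_n\in\alpha'\mathcal E$ and $\omega=o(n\delta)$, Proposition 3.6 gives, uniformly,
$$R_n(\lambda)\le n\delta^2\big(Q_\pi(\alpha u^\circ,\ \alpha t^\circ+W_\pi^{-1}\xi_n)+o(1)\big)+O(\omega).\tag{9}$$
If $n\delta^2\to\infty$, then $\xi_n\to0$ in probability. Taking $\omega=(n\delta^2)^{1/2}$ in Lemma 3.5, we obtain
$$R_n(\lambda)\le(\alpha^2\kappa+o(1))\,n\delta^2\quad\text{with probability }1-o(1).\tag{10}$$

We first show that $\Lambda_n$ is an accurate substitute for the optimal value.

**Lemma 4.1.** *If $r<m$, then $R_n^{\rm opt}/\ln\ln n\to0$ in probability, and $E|R_n^{\rm opt}|=o(\ln n)$.*

**Proof.** For the first claim, use $R_n^{\rm opt}\le R_n(\lambda)$ and (10), with $n\delta^2=\ln\ln n$ and $\alpha$ arbitrarily small.

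Next take $n\delta^2=\ln n$. By Lemma 2.2(i), we can choose $\alpha'$ so large that $\xi_n\in\alpha'\mathcal E$ on all regular instances. Apply (9) and Lemma 3.5 with $\omega$ a large multiple of $\ln n$. This gives $0\le R_n^{\rm opt}\le K\ln n$ with probability $1-O(n^{-2})$. The second claim now follows from the first by bounded convergence. □

We also need the moderate deviation principle for bounded i.i.d. vectors [3, Theorem 3.7.1]. For $\delta=\sqrt{\ln n/n}$ and $J(F)=\inf_{\xi\in F}\frac12\xi^\top\Sigma^{-1}\xi$, it states that
$$\Pr(\xi_n\in F)\le n^{-J(F)+o(1)}\ \text{ for closed }F,\qquad \Pr(\xi_n\in F)\ge n^{-J(F)-o(1)}\ \text{ for open }F.\tag{11}$$

**Theorem 4.2.** *Under Assumption 2.1, if some machine is slack, then*
$$\inf_{\lambda\in\mathbb R^m_+}E\,\mathrm{Err}_n(\lambda)=(\kappa+o(1))\ln n .$$
*For each $\alpha>1$, the multipliers $\lambda^*-\alpha u^\circ\sqrt{\ln n/n}$ have expected error at most $(\alpha^2\kappa+o(1))\ln n$.*

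**Proof.** Let $\delta=\sqrt{\ln n/n}$. By Lemma 4.1 we may replace $\mathrm{Err}_n$ by $R_n$. Events of probability $O(n^{-2})$ contribute $o(1)$ to its expectation, so we may discard the irregular instances. On the others $\xi_n$ is bounded.

*Upper bound.* Fix $1<\alpha'<\alpha$. By (11), the event $\xi_n\notin\alpha'\mathcal E$ has probability at most $n^{-\alpha'^2/2+o(1)}$. On it $R_n(\lambda)=O(\sqrt{n\ln n})$ by Lemma 3.3(i), so it contributes $o(1)$.

On the complementary event, apply (9) and Lemma 3.5 with $\omega$ a large multiple of $\ln n$. They give $R_n(\lambda)=O(\ln n)$, except with probability $O(n^{-2})$. Together with (10), this yields $ER_n(\lambda)\le(\alpha^2\kappa+o(1))\ln n$. Finally, let $\alpha\downarrow1$.

*Lower bound.* Suppose that deterministic vectors $\lambda_n\ge0$ satisfy $ER_n(\lambda_n)\le\kappa'\ln n$ along a subsequence. We must show that $\kappa'\ge\kappa$. By Lemma 3.1, $u_n=(\lambda^*-\lambda_n)/\delta$ is bounded. We may assume that $u_n\to u$, and then $u_i\le0$ for $i>r$.

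Suppose that $\xi+Hu$ lies in no cone for some $\xi\in\mathcal E$. By (7) and (11),
$$ER_n(\lambda_n)\ge n^{(1-\xi^\top\Sigma^{-1}\xi)/2-o(1)},$$
which grows like a positive power of $n$. This is impossible, so the cones cover $Hu+\mathcal E$. By Lemma 2.3, $Hu+\mathcal E\subset\mathcal K_{\pi'}$ for a single order $\pi'$, and $Hu$ lies in no other cone. With $t=W_{\pi'}^{-1}Hu$, the triple $(\pi',u,t)$ is feasible in (3).

Choose $\zeta_n\to0$ with $\Pr(|\xi_n|\le\zeta_n)\to1$. Uniformly over the regular instances with $|\xi_n|\le\zeta_n$, we have
$$R_n(\lambda_n)\ge(Q_{\pi'}(u,t)-o(1))\ln n .$$
Indeed, a sequence of exceptions would be a scaled sequence with $\xi=0$ and $R_n=o(n\delta)$, contrary to Proposition 3.4. Hence $\kappa'\ge Q_{\pi'}(u,t)\ge\kappa$. □

**Corollary 4.3.** *In the setting of Theorem 4.2, suppose that $p$ and $\beta$ are invariant under exchanging two tight machines. If the deterministic vectors $\lambda_n$ give these machines equal multipliers, then $E\,\mathrm{Err}_n(\lambda_n)/\ln n\to\infty$.*

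**Proof.** Otherwise the lower bound argument applies along a subsequence. Both $\lambda^*=\lim\lambda_n$ and $u$ are invariant under the exchange, and hence so is $Hu$. This point is interior to some $\mathcal K_{\pi'}$. By symmetry it also lies in the cone obtained by exchanging the two machines in $\pi'$. This contradicts Lemma 2.3. □

The guarantees in [12] hold with probability one. In that mode the answer is smaller still.

**Theorem 4.4.** *Under Assumption 2.1, suppose that some machine is slack. For every deterministic sequence $\lambda_n\ge0$,*
$$\limsup_{n\to\infty}\frac{\mathrm{Err}_n(\lambda_n)}{\ln\ln n}>0$$
*with probability one. For some deterministic sequence, this upper limit is bounded by a constant with probability one.*

**Proof.** By the Borel–Cantelli lemma, almost surely all large instances are regular. Let $N=2^{\lfloor\log_2n\rfloor}$ and $\delta=\sqrt{\ln\ln N/N}$. By the multivariate law of the iterated logarithm [5], almost surely $Y/\sqrt{2n\ln\ln n}$ is bounded and its set of limit points is the closure of $\mathcal E$.

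For a sufficiently large constant $\alpha'$, therefore, $\xi_n\in\alpha'\mathcal E$ eventually. Take $\lambda_n=\lambda^*-2\alpha'\delta u^\circ$, which is constant on each dyadic block. Let $\omega$ be a large multiple of $\ln\ln N$. The exceptional probabilities in Lemma 3.5 are then summable over the blocks. So (9) gives $R_n(\lambda_n)\le K\ln\ln n$ eventually. This proves the second claim, and also shows that $R_n^{\rm opt}=O(\ln\ln n)$ almost surely.

Now let $\lambda_n$ be arbitrary. Suppose first that $|\lambda_n-\lambda^*|\ge\delta/K$ along a subsequence. There Lemma 3.1 gives $R_n(\lambda_n)\ge(\ln\ln n)/K$. By Lemma 4.1, $R_n^{\rm opt}=o(\ln\ln n)$ almost surely along a further subsequence, and the first claim follows.

Otherwise $u_n\to0$. Almost surely $\xi_n$ has a limit point whose coordinates are all negative. Such a point lies in no cone, because coordinate $\pi'(1)$ is nonnegative on $\mathcal K_{\pi'}$. By (7), $\limsup R_n(\lambda_n)/(n\delta)>0$, and the first claim follows again. □

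### 4.2. A single vector for all problem sizes

**Theorem 4.5.** *Under Assumption 2.1, if some machine is slack, then $E\,\mathrm{Err}_n(\lambda^*)=\Theta(\sqrt n)$. Every fixed $\lambda\ne\lambda^*$ has $E\,\mathrm{Err}_n(\lambda)=\Theta(n)$.*

**Proof.** By Lemma 4.1 it suffices to consider $R_n$. The second claim follows from Lemma 3.1.

For $\lambda^*$, apply Lemma 3.3(i) with $u_n=0$ and the instance-dependent scale $\delta=n^{-1/2}+|Y|/n$. It gives $R_n(\lambda^*)=O(\sqrt n+|Y|)$ on regular instances, and $E|Y|=O(\sqrt n)$.

For the lower bound, apply (7) with $\delta=n^{-1/2}$, $u=0$ and $\xi=-\mathbf 1$. By the central limit theorem, the event in (7) has probability bounded away from zero. □

The asymptotic optimality of $\lambda^*$ is proved in [12, Theorem 4.19] for any density that is positive on a convex open set, under Assumptions 4.1, 4.4 and 4.11 of that paper. In this generality the bound $o(n)$ is best possible.

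**Proposition 4.6.** *For every positive sequence $\varepsilon_n\to0$, there is a model with two machines that satisfies these hypotheses and has $\Pr(\mathrm{Err}_n(\lambda^*)\ge\varepsilon_nn)\ge1/3$ for infinitely many $n$.*

**Proof.** Choose integers $n_k\ge2^{12k}$, $k\ge1$, with $n_{k+1}\ge2n_k$ and $\varepsilon_{n_k}\le4^{-k-2}$. On $(0,1)^4$ put $G=c_2-c_1-a_1$ and
$$V_k=\{2^{-k}<G\le2^{1-k}\},\qquad V_k'=V_k\cap\{n_k^{-2/3}<a_1<2n_k^{-2/3}\}.$$
Spread mass $1/n_k$ uniformly over $V_k$, further mass $2^{-k-2}$ uniformly over $V_k'$, and the remaining mass uniformly over $\{G\le0\}$. The density is positive on the open cube. Let $\beta_1=E[A_{11}\mathbf 1\{G>0\}]$, and take $\beta_2$ strictly between $E[A_{21}\mathbf 1\{G\le0\}]$ and $EA_{21}$.

At $(1,0)$ the first partial derivative of $L$ vanishes and the second is negative. So $\lambda^*=(1,0)$, and Assumption 4.4 of [12] holds as in Section 2.1. Moving a small fraction of the jobs with $G>0$ to machine 2 leaves both machines with spare expected capacity, which gives Assumption 4.1. Finally, $EA_{i1}>\beta_i$ and each machine is the cheaper one with positive probability, which gives Assumption 4.11.

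Let $n=n_k$ and $k\to\infty$. The jobs with $G>2^{1-k}$ have a total requirement on machine 1 with mean $b_1-O(n^{1/3})$ and variance of order $n$. It exceeds $b_1$ with probability tending to $1/2$. The probability that machine 2 closes first tends to zero. So, with probability at least $1/2-o(1)$, machine 1 closes before any job in $V_k$ is selected.

It then accepts at most $n^{2/3}$ jobs of $V_k'$. With probability $1-o(1)$ there are $(1+o(1))2^{-k-2}n$ such jobs, and $2^{-k}\ge n^{-1/12}$. If the run succeeds, (1) gives
$$R_n(\lambda^*)\ge(1-o(1))4^{-k-1}n .$$
If it fails, $R_n(\lambda^*)$ is of order $n$.

On the other hand, send every job to its best machine, and remove any overload of machine 1 by moving jobs of $V_1'$ to machine 2. By (1), $R_n^{\rm opt}/\sqrt n$ is bounded in probability. Since $4^{-k}n\ge n^{5/6}$, the claim follows. □

### 4.3. No slack machine

The logarithmic error of Theorem 4.2 needs a machine that can absorb the fluctuations of the loads.

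**Theorem 4.7.** *Under Assumption 2.1, suppose that all machines are tight. For every $\varepsilon>0$ there are $x,x'>0$ such that, for large $n$,*
$$\sup_{\lambda\ge0}\Pr\big(\mathrm{Err}_n(\lambda)\le x\sqrt n\big)\le\varepsilon,\qquad \sup_{\lambda\ge0}\Pr\big(\mathrm{Err}_n(\lambda)\le x'\sqrt n\big)\ge1-\varepsilon .$$

**Proof.** Take $\delta=n^{-1/2}$, so that $\xi_n$ is bounded in probability. The matrix $H$ is now invertible. Consider a scaled sequence with all $y_k<0$. By (6) with all $z_l=0$, no machine closes and every job goes to its best machine under $\lambda$. Only critical jobs have nonzero reduced cost, each $O(\delta)$. Thus
$$R_n(\lambda)=\sqrt n\,(-\lambda^{*\top}y+o(1)).$$
The choice $u=-KH^{-1}\mathbf 1$ with large $K$ proves the second inequality. The instance-dependent choice $u_n=-H^{-1}(\xi_n+\eta\mathbf 1)$, with arbitrarily small $\eta>0$, shows that $R_n^{\rm opt}/\sqrt n\to0$ in probability.

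Fix $x\le1$, and let $F$ be the event that the instance is regular and $R_n(\lambda)\le x\sqrt n$. It now suffices to show that $\Pr(F)\le Kx+o(1)$, uniformly in $\lambda$. On $F$ the run succeeds, and Lemma 3.1 gives $|\lambda-\lambda^*|+\max_i\tau_i=O(n^{-1/4})$. So every job with gap above $n^{-1/5}$ is assigned before any machine closes.

Fix a machine $l$ and a small box in $B$ on which $l$ is best under $\lambda^*$ by a positive margin. Call the jobs in this box *deep*, and let $X$ be their total requirement on $l$. Consider an auxiliary run in which the deep jobs are deleted and $l$ has infinite capacity. Let $X'$ be the final load of $l$ in that run.

Suppose that $F$ occurs and that $l$ is last in the closing order. The deep jobs all go to $l$ before any machine closes. They affect only $b_l'$, whose value is irrelevant while $l$ is open. So the two runs treat the other jobs identically while $l$ is open.

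If $l$ never closes, its load is $X+X'$, and (1) gives $|X+X'-b_l|\le x\sqrt n/\lambda_l^*$. If $l$ closes, the remaining jobs have gaps at most $n^{-1/5}$ and all go to closed machines. By Lemma 2.2(ii), their number is at most $m\bar A/\eta+K(\eta n^{4/5}+\ln n)$. For $\eta=n^{-2/5}$ this is $O(n^{2/5})$. In both cases,
$$|X+X'-b_l|\le x\sqrt n/\lambda_l^*+O(n^{2/5}).\tag{12}$$

Now condition only on which jobs are deep and on the data of the other jobs. This determines $X'$. With probability $1-o(1)$ there are at least $n/K$ deep jobs, and $X$ is a sum of that many bounded, nondegenerate i.i.d. variables. By the Berry–Esseen theorem, (12) has probability at most $Kx+o(1)$. Summing over $l$ completes the proof. □

## 5. Summary

We have determined how well the greedy algorithms of [12] can perform when their multipliers are chosen before the instance is seen. Under Assumption 2.1 and with a slack machine, the limiting dual vector loses order $\sqrt n$ in expectation. A shift of order $\sqrt{\ln n/n}$ makes the tight machines fill in a prescribed order and reduces the loss to $(\kappa+o(1))\ln n$, and no multipliers do better. Without a slack machine, order $\sqrt n$ is unavoidable. With only the hypotheses of [12], the bound $o(n)$ for $\lambda^*$ cannot be sharpened.

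We have not determined the best constant in the almost sure bound. Nor have we treated a growing number of machines or the failure of strict complementarity.

## Appendix

**Proof of Lemma 3.1.** A failure gives $R_n(\lambda)\ge n/K$, so assume that the run succeeds. Let $i$ be the first machine to close, or any machine if none closes. Then $\tau:=\tau_i=\max_k\tau_k$. Put $v=\lambda-\lambda^*$. For a job with data $(c,a)$ and $k\ne i$, put
$$x_k=(c_k+\lambda_k^*a_k)-(c_i+\lambda_i^*a_i),\qquad h_k(a)=\tau+v_ia_i-v_ka_k .$$
The inequality $x_k>h_k(a)$ says that the weight of $k$ under $\lambda$ exceeds that of $i$ by more than $\tau$. Hence all jobs in $P=\{x_k>h_k(a)\ \forall k\}$ go to $i$. Jobs outside $\bar P=\{x_k\ge h_k(a)\ \forall k\}$ can go to $i$ only after it has closed.

The interior tie point provides a closed cube $U\subset(\underline A,\bar A)^m$ and an $\eta>0$ such that the density of $(x,a)$ is bounded away from zero on $[-\eta,\eta]^{m-1}\times U$. The expression $\max_k\max_{a\in U}|h_k(a)|$ is a norm of $(v,\tau)$, and each $h_k$ is $|v|$-Lipschitz. So there are a constant $\zeta\in(0,\eta]$ and a subcube $U'\subset U$ of fixed size on which
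$$\max_k|h_k(a)|\ge s:=\zeta d .$$

Fix $a\in U'$, and distinguish two cases.

- Suppose that $h_k(a)\ge s/2$ for some $k$. The points with $s/4<x_k<s/2$ and all other coordinates in $(\eta/2,\eta)$ lie outside $\bar P$ and have $\min_lx_l>s/4$.
- Otherwise all $h_l(a)<\eta/2$, and $h_k(a)\le-s$ for some $k$. The points with $-s/2<x_k<-s/4$ and all other coordinates in $(\eta/2,\eta)$ lie in $P$ and have $\min_lx_l<-s/4$.

It follows that the set
$$\{a\in U\}\cap\Big[\big(\{\min_lx_l>s/4\}\setminus\bar P\big)\cup\big(\{\min_lx_l<-s/4\}\cap P\big)\Big]$$
has probability at least $d/K$. It belongs to $\mathcal P$. Since $d\ge n^{-1/2}$, (2) shows that it contains at least $nd/K$ jobs.

Requirements in $U$ are bounded away from zero, so only $O(1)$ of these jobs go to $i$ after it has closed. Each of the others has reduced cost above $s/4$. The lemma follows from (1). □

**Proof of Lemma 3.5.** Among $2n$ jobs, the expected number of small jobs is at most $K_2n\delta2^{-q}$ for some constant $K_2\ge1$. Let $q\ge1$ be the least integer for which this bound is at most $\omega/2$. Since $\omega\le n\delta$, we have $n\delta2^{-q}\ge\omega/K$. By the Chernoff bound, more than $\omega$ of these jobs are small with probability at most $e^{-\omega/6}$.

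Fix $i\le r$ and a compact interval $T$ of positive length in $(\underline C+\lambda_i^*(\underline A+\eta_0),\ \bar C)$. Consider the data with
$$a_i\in[\underline A,\underline A+\eta_0],\qquad c_i+\lambda_ia_i\in T,\qquad g_{im}\in[0,M],$$
and with $c_l\in[(\bar C+\max T)/2,\ \bar C]$ for $l\ne i,m$. For large $n$, these conditions place $c_i$ and $c_m$ in $[\underline C,\bar C]$ and give the job type $\{i,m\}$. Since $p$ is bounded away from zero on $B$, a job is a filler for $(i,I,\ell)$ with probability at least $\delta|I_\ell|\eta_\ell/K$.

The number of such fillers among the first $n$ jobs is therefore binomial, with mean at least
$$n\delta\,2^{(\ell-q)/2}\,2^{-\ell}/K\ \ge\ \omega\,2^{(q-\ell)/2}/K .$$
It is less than $K_1$ with probability at most $K\exp(-\omega2^{(q-\ell)/2}/K)$. Summing over $\ell\le q$ and over the boundedly many pairs $(i,I)$ gives at most $Ke^{-\omega/K}$.

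Every instance of size between $n$ and $2n$ contains the first $n$ jobs and is contained in the first $2n$. Outside the two exceptional events, all of these instances are $\omega$-good. □

## References

[1] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323–375.

[2] R.L. Bray, Logarithmic regret in multisecretary and online linear programs with continuous valuations, arXiv:1912.08917.

[3] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd Edition, Springer, New York, 1998.

[4] M. Dyer, A. Frieze, Probabilistic analysis of the generalised assignment problem, Math. Programming 55 (1992) 169–181.

[5] H. Finkelstein, The law of the iterated logarithm for empirical distributions, Ann. Math. Statist. 42 (1971) 607–615.

[6] M.T. Hajiaghayi, R. Kleinberg, T. Sandholm, Automated online mechanism design and prophet inequalities, in: Proc. 22nd AAAI Conference on Artificial Intelligence, 2007, pp. 58–65.

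[7] X. Li, Y. Ye, Online linear programming: dual convergence, new algorithms, and regret bounds, Oper. Res. 70 (2022) 2948–2966.

[8] G.S. Lueker, Average-case analysis of off-line and on-line knapsack problems, J. Algorithms 29 (1998) 277–305.

[9] S. Martello, P. Toth, An algorithm for the generalized assignment problem, in: J.P. Brans (Ed.), Operational Research '81, North-Holland, Amsterdam, 1981, pp. 589–603.

[10] A.H.G. Rinnooy Kan, L. Stougie, C. Vercellis, A class of generalized greedy algorithms for the multi-knapsack problem, Discrete Appl. Math. 42 (1993) 279–290.

[11] H.E. Romeijn, N. Piersma, A probabilistic feasibility and value analysis of the generalized assignment problem, J. Comb. Optim. 4 (2000) 325–355.

[12] H.E. Romeijn, D. Romero Morales, A class of greedy algorithms for the generalized assignment problem, Discrete Appl. Math. 103 (2000) 209–235.

[13] G.T. Ross, R.M. Soland, A branch and bound algorithm for the generalized assignment problem, Math. Programming 8 (1975) 91–103.

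[14] K. Talluri, G. van Ryzin, An analysis of bid-price controls for network revenue management, Management Sci. 44 (1998) 1577–1593.
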